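# On the Secrecy Capacity Region of Cycle-Free Z Interference Networks with Unidirectional Transmitter Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $K$-user interference networks whose interference graph has no cycle, even when directions are ignored. Each interfering transmitter has a secure, one-way, rate-limited link to the transmitter of each user it disturbs. Transmitters are trusted, and messages must be hidden from the unintended receivers, which do not collude. For the linear deterministic model, the secrecy capacity region of every such network is determined exactly, for all link strengths and cooperation rates. It is described by a linear program with $O(K^4)$ constraints and is the same under perfect, strong and weak secrecy. For the real scalar Gaussian model with fixed, known gains, the same polytope approximates the strong and weak secrecy capacity regions to within $K(4\log\Delta+10)$ bits per user, where $\Delta\le K$ is the largest number of transmitters heard by one receiver. The gap holds for all gains and cooperation rates. Deterministic chains of three or more users behave differently from the two-user Z channel: secrecy can cost rate under weak interference, a user causing very high interference can have a positive secure rate, and sharing random bits can be indispensable.

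## I. Introduction

A receiver that decodes an interfering message can subtract it, but the message is then no longer confidential. A link between the transmitters offers a way around this conflict, since interference canceled over the air is neither harmful nor readable. Mohapatra, Murthy and Lee [1] asked how much interference a link of limited rate can remove under secrecy constraints, and how much rate is gained. They studied the two-user symmetric Z interference channel (Z-IC), motivated by a femtocell that disturbs a macrocell user. They found the secrecy capacity region of the deterministic model. For weak and moderate interference, they also found the Gaussian secure sum capacity to within 2 bits.

When Z channels are joined into a network, whatever a transmitter sends in order to cancel or to jam is heard by the next receiver. Cancellation can carry a message to a receiver that would otherwise never have heard it, and jamming takes up that receiver's signal space. Random bits travel in the same way, and can protect messages several hops from where they were generated. This paper accounts for all these effects in every cycle-free network, including chains, stars and multi-tier hierarchies with any orientation of the interfering links.

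### A. Prior work

For two users, the Z-IC with secrecy and no cooperation was studied in [3], and outer bounds with cooperation appear in [2]. Chan and Jafar [4] found the secure generalized degrees of freedom (GDOF) region with no cooperation and with full cooperation. Without secrecy, constant-gap results with limited transmitter cooperation are given in [5], [6].

For more users and no secrecy, Bresler, Parekh and Tse [7] approximated the capacity regions of the many-to-one and one-to-many channels without cooperation. Their many-to-one gap is of order $K\log K$ bits per user. For chains, [8] gives sum capacity results in particular regimes, and [9] studies the multiplexing gain with conferencing.

With secrecy, the closest multiuser result is due to He and Yener [10]. They approximated the secure sum capacity of the many-to-one channel without cooperation, when the cross links are weak or the interferers are symmetric. The secure degrees of freedom of fully connected networks with generic gains are found in [11]. Geng and Jafar [12] showed that, without cooperation, secrecy costs no GDOF under the usual condition for optimality of treating interference as noise. None of these works gives the secrecy capacity region of a network of three or more users with limited cooperation.

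Several tools used below are borrowed:

- The deterministic model is from [13], and its division into layers is from [7].
- Coset precoding is an algebraic form of dirty paper coding [14], and the use of generic coefficients along disjoint paths follows [15].
- The passage to Gaussian channels uses lattice computation [16], the bound on leakage through carries in [10], and genie arguments of the kind in [17].

The value of randomness shared between transmitters was observed for other secrecy models in [18].

### B. Contributions

All results concern cycle-free networks with one-way links in the direction of the interference.

1. The secrecy capacity region of the deterministic model is found exactly (Theorem 1). The converse tracks, layer by layer, the entropy of each signal, the part of it that remains when all messages are known, and the part that each link describes. The resulting inequalities are exactly the cut conditions of a linear code construction.
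2. The Gaussian secrecy capacity region is found to within a gap that depends only on the graph (Theorem 2). This covers the whole region and every interference regime, with no exceptional set of gains.
3. A sufficient condition is given for secrecy to be free at all cooperation rates (Corollary 2). Three conclusions of [1] for two users are shown not to extend to longer deterministic chains (Corollary 3).

*Notation:* Logarithms are to base 2, and $x^+=\max\{x,0\}$. Boldface signals are blocks of $N$ channel uses. $W$ is the tuple of all messages, and $W_{-k}$ omits $W_k$. For a set $\mathcal S$ of rate tuples, $[\mathcal S-\Gamma]^+=\{((R_k-\Gamma)^+)_k:R\in\mathcal S\}$.

*Organization:* Section II gives the model. Sections III and IV treat the deterministic and Gaussian cases. Section V discusses examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

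There are $K\ge2$ transmitter–receiver pairs. Write $i\to k$ if transmitter $i$ is heard by receiver $k\ne i$, and call $i$ a parent of $k$. Let $\mathcal P_k$ be the set of parents of $k$, and let $\mathcal P_k^+=\mathcal P_k\cup\{k\}$.

The graph is assumed to have at least one arc, and no cycle when directions are ignored. Two opposite arcs count as a cycle. For each arc $i\to k$ there is a noiseless, secure link of capacity $C_{ik}\in[0,\infty)$ from transmitter $i$ to transmitter $k$. Such a system is called a *Z network*. Put $\Delta=\max_k|\mathcal P_k^+|$, so that $2\le\Delta\le K$.

In the Gaussian model,
$$y_k=\sum_{i\in\mathcal P_k^+}h_{ik}x_i+z_k,\qquad \mathbb E\|\mathbf x_i\|^2\le N. \tag{1}$$
The gains are fixed nonzero reals known to all nodes, and the noises are i.i.d. $\mathcal N(0,1)$. In the deterministic model,
$$y_k=\bigoplus_{i\in\mathcal P_k^+}\mathbf D^{\,n_{\max}-n_{ik}}x_i. \tag{2}$$
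Here the $n_{ik}$ are nonnegative integers, the signals are binary vectors of length $n_{\max}=\max n_{ik}$, and $\mathbf D$ is the downshift matrix.

The messages are independent and uniform. Transmitter $k$ receives an index $V_{ik}$ with at most $2^{NC_{ik}}$ values from each parent. From these indices, $W_k$ and private randomness, it forms $\mathbf x_k$ and its outgoing indices. The causal codes of [1] are a special case. Conversely, any such code can be made causal, with vanishing rate loss, by running the links up to $K$ blocks ahead of the channel.

Receiver $k$ must decode $W_k$ with vanishing error probability. Secrecy is imposed at an arbitrary set $\mathcal E$ of receivers; the case of all receivers corresponds to [1]. For $k\in\mathcal E$, the leakage $I(W_{-k};\mathbf y_k)$ must be zero (*perfect* secrecy), $o(1)$ (*strong*) or $o(N)$ (*weak*). The capacity regions are the closures of the sets of achievable rates. By Fano's inequality, weak secrecy implies
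$$I(W_{-k};\mathbf y_k\mid W_k)=o(N),\qquad k\in\mathcal E. \tag{3}$$

Count each user among its own ancestors. Distinct parents of $k$ then have disjoint sets of ancestors, none containing $k$. This gives the following property.

**(P)** The pairs $(\mathbf x_i,V_{ik})$ for $i\in\mathcal P_k$, the message $W_k$ and the private randomness of transmitter $k$ are mutually independent. The pairs are also independent given $W$.

*Layers.* The bipartite graph of transmitters and receivers is a forest. Hence there are integers $\hat p_i,\hat\nu_k$ with $n_{ik}=\hat p_i-\hat\nu_k$ for all $i\in\mathcal P_k^+$. Number the bits of transmitter $i$ from the top as $\hat p_i,\hat p_i-1,\dots$. On each level above $\hat\nu_k$, receiver $k$ then sees the sum of the bits that the transmitters in $\mathcal P_k^+$ place on that level. This description is equally valid for any integers with $n_{ik}=(\hat p_i-\hat\nu_k)^+$.

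Let $\theta_0<\dots<\theta_L$ be the distinct values among these integers, so that $L\le2K-1$. *Layer* $\ell$ consists of the levels in $(\theta_{\ell-1},\theta_\ell]$ and has width $w(\ell)=\theta_\ell-\theta_{\ell-1}$. Define $p_k,\nu_k$ by $\theta_{p_k}=\hat p_k$ and $\theta_{\nu_k}=\hat\nu_k$. Bits that no receiver hears are irrelevant. Thus transmitter $k$ uses the layers $\ell\le p_k$, and receiver $k$ sees the layers $\ell>\nu_k$.

## III. Linear Deterministic Z Networks: Secrecy Capacity Region

A *profile* is a function $f:\{1,\dots,L\}\to[0,\infty)$. Inequalities between profiles are pointwise. Write
$$f(a,b]=\sum_{a<\ell\le b}f(\ell),\qquad \bar f(a)=f(a,L],$$
where an empty sum is zero. The region is described by the following profiles.

| Profile | Meaning on each layer |
|---|---|
| $s_k$ | entropy of the signal of transmitter $k$ |
| $j_k$ | the part of $s_k$ that remains when all messages are known |
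| $c_{ik}$, $e_{ik}$ | the parts of $s_i$ that the link $i\to k$ does and does not describe |
| $u_k$ | signal space occupied at receiver $k$ |
| $\tau_k$ | the part of $u_k$ that receiver $k$ discards |

For $0\le r\le r'\le L$, define
$$\beta_k(r)=\bar s_k(r)+\bar\tau_k(r)-\bar u_k(r),$$
$$\Phi_k(r,r')=\sum_{i\in\mathcal P_k}\ \min_{r\le t\le L}\big\{\bar j_i(t)+c_{ik}(r,t]+e_{ik}(r',t]\big\}.$$
Informally, $\beta_k$ is the randomness that transmitter $k$ can inject without harming its own receiver, and $\Phi_k$ is the usable randomness arriving from its parents.

Let $\mathcal R$ be the set of rate tuples for which there are profiles satisfying, for every $k$ and every $i\in\mathcal P_k$,
$$j_k\le s_k\le u_k\le w,\qquad \tau_k\le u_k,\qquad s_k(\ell)=0\ \text{ for }\ell>p_k, \tag{4a}$$
$$c_{ik}+e_{ik}=s_i\le u_k,\qquad e_{ik}\le\tau_k,\qquad \bar c_{ik}(0)\le C_{ik}, \tag{4b}$$
$$\beta_k(r)\ge0\qquad(0\le r\le L), \tag{4c}$$
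$$\bar j_k(r)\le\beta_k(r)+\Phi_k(r,L)\qquad(0\le r\le L), \tag{4d}$$
$$\bar\tau_k(r')\le\beta_k(r)+\Phi_k(r,r')\qquad(k\in\mathcal E,\ \nu_k\le r\le r'\le L), \tag{4e}$$
$$0\le R_k\le\bar u_k(\nu_k)-\bar\tau_k(\nu_k). \tag{4f}$$
The minima occur on the larger side of each inequality. With one auxiliary variable per minimum, (4) becomes a system of $O(K^4)$ linear constraints. In particular, $\mathcal R$ is a polytope.

**Theorem 1.** *For every deterministic Z network, all link capacities and every set $\mathcal E$,*
$$\mathcal C^{\rm perfect}=\mathcal C^{\rm strong}=\mathcal C^{\rm weak}=\mathcal R.$$
*A dense subset of $\mathcal R$ is attained by linear codes with zero error and perfect secrecy. The inclusion $\mathcal C^{\rm weak}\subseteq\mathcal R$ remains true if XOR on layer $\ell$ is replaced by addition in any abelian group of order $2^{w(\ell)}$.*

Clearly $\mathcal C^{\rm perfect}\subseteq\mathcal C^{\rm strong}\subseteq\mathcal C^{\rm weak}$. The next two subsections prove $\mathcal C^{\rm weak}\subseteq\mathcal R$ and $\mathcal R\subseteq\mathcal C^{\rm perfect}$.

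### A. Outer bound

Take a sequence of reliable, weakly secure codes, with arbitrary abelian groups on the layers. Let $X_k$ be the input block of user $k$, extended by zero above layer $p_k$. For a layered variable $Z$, let $Z_\ell$ be its layer $\ell$ and let $Z^{>t}$ be its layers above $t$. Define
$$\eta[Z|Q](\ell)=H(Z_\ell\mid Z^{>\ell},Q).$$
By the chain rule, the sum of this profile over $\ell>t$ is $H(Z^{>t}|Q)$.

Fix $k$. Write $X_{\mathcal P}=(X_i)_{i\in\mathcal P_k}$, $V=(V_{ik})_{i\in\mathcal P_k}$, $X_\Sigma=\sum_{i\in\mathcal P_k}X_i$ and $Y=X_k+X_\Sigma$. Receiver $k$ sees $Y^{>\nu_k}$. Choose
$$s_k=\eta[X_k],\qquad j_k=\eta[X_k|W],\qquad e_{ik}=\eta[X_i|V_{ik}],\qquad c_{ik}=s_i-e_{ik},$$
$$\tau_k=\eta[Y|W_k],\qquad u_k=\max\{\eta[X_k],\eta[X_\Sigma],\eta[Y]\}.$$
It will be shown that these profiles satisfy (4) up to $o(N)$, with $w,C,R$ multiplied by $N$.

*1) Conditions (4a), (4b) and (4f).* Condition (4a) holds because conditioning reduces entropy and layer $\ell$ has $2^{Nw(\ell)}$ values. Next, $\bar c_{ik}(0)=I(X_i;V_{ik})\le NC_{ik}$. Conditioning on the inputs of the other parents gives $\eta[X_\Sigma]\ge s_i$, and so $s_i\le u_k$.

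By (P), $X_i$ is independent of $(W_k,X_k,(X_{i'})_{i'\in\mathcal P_k\setminus\{i\}})$ given $V_{ik}$. Conditioning on these variables and on $V_{ik}$ gives $\tau_k\ge e_{ik}$. Finally,
$$\bar u_k(\nu_k)-\bar\tau_k(\nu_k)\ge I(W_k;Y^{>\nu_k})\ge NR_k-o(N).$$

*2) Condition (4c).* On every layer, any two of $X_k,X_\Sigma,Y$ determine the third. Hence the joint profile $\psi=\eta[(X_k,X_\Sigma)]$ is at most the sum of any two of their individual profiles. It follows that
$$u_k\le\eta[X_k]+\eta[X_\Sigma]+\eta[Y]-\psi.$$
Sum over $\ell>r$, and use the independence of $W_k$ and $X_\Sigma$:
$$\begin{aligned}\bar u_k(r)-\bar\tau_k(r)&\le I(W_k;Y^{>r})+I(X_k^{>r};X_\Sigma^{>r})\\&\le I(W_k;X_k^{>r}\mid X_\Sigma^{>r})+I(X_k^{>r};X_\Sigma^{>r})\\&\le I(X_k^{>r};W_k,X_{\mathcal P}^{>r}).\end{aligned}$$
Therefore
$$\beta_k(r)\ge H(X_k^{>r}\mid W_k,X_{\mathcal P}^{>r})\ge0. \tag{5}$$

*3) Conditions (4d) and (4e).* Both follow from the inequality
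$$H(X_k^{>r},X_{\mathcal P}^{>r'}\mid W)\le\beta_k(r)+\Phi_k(r,r'),\qquad r\le r'. \tag{6}$$
To prove it, choose any $t_i\ge r$ for each parent. Put $F=(X_i^{>t_i})_{i\in\mathcal P_k}$ and $G=(X_k^{>r},X_{\mathcal P}^{>r'})$. Since $F$ is a function of $X_{\mathcal P}^{>r}$,
$$\begin{aligned}H(G|W)&\le H(F|W)+H(G|W_k,F)\\&=H(F|W)+H(G|W_k,X_{\mathcal P}^{>r})+I(G;X_{\mathcal P}^{>r}|W_k,F).\end{aligned}$$
The first term is at most $\sum_i\bar j_i(t_i)$. The second is at most $\beta_k(r)$ by (5). For the third, (P) shows that $(W_k,X_k)$ is independent of $X_{\mathcal P}$ given $V$, and that the pairs $(X_i,V_{ik})$ are independent. Thus
$$\begin{aligned}I(G;X_{\mathcal P}^{>r}|W_k,F)&\le I(W_k,X_k,V,X_{\mathcal P}^{>r'};X_{\mathcal P}^{>r}\mid F)\\&=I(V,X_{\mathcal P}^{>r'};X_{\mathcal P}^{>r}\mid F)\\&=\sum_i\big[I(V_{ik};X_i^{>r}|X_i^{>t_i})+H(X_i^{>r'}|X_i^{>t_i},V_{ik})\big]\\&=\sum_i\big[c_{ik}(r,t_i]+e_{ik}(r',t_i]\big].\end{aligned}$$
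Minimizing over the $t_i$ proves (6).

For $r'=L$, (6) is (4d). For (4e), note that $Y^{>r'}$ is a function of $G$ and is seen by receiver $k$. Hence (3) gives
$$\bar\tau_k(r')=H(Y^{>r'}|W)+o(N)\le H(G|W)+o(N).$$

The profiles divided by $N$ are bounded, and any limit point satisfies (4). This proves $\mathcal C^{\rm weak}\subseteq\mathcal R$. ∎

### B. Achievable scheme

Multiplying a solution of (4) by $1-\epsilon$ allows each $C_{ik}$ to be replaced by a rational number not exceeding it. Rational solutions of the resulting system are dense. It therefore suffices to treat a rational solution. Multiply its profiles by a common denominator $B$, so that they are integer valued.

Let $\Omega=\bigoplus_\ell\mathbb F_q^{Bw(\ell)}$. For a subspace $S\subseteq\Omega$, let $S_{\le t}$ consist of its vectors that vanish above layer $t$. The *profile of $S$* is $\ell\mapsto\dim S_{\le\ell}-\dim S_{\le\ell-1}$. The following lemma arranges the signal spaces at one receiver.

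**Lemma 1.** *Suppose integer profiles satisfy (4a)–(4e) for user $k$, with $w,C$ multiplied by $B$, and suppose $j_i\le s_i$ for its parents. For every sufficiently large prime power $q$, there are subspaces*
$$U_{\le\nu_k}\subseteq T\subseteq U\subseteq\Omega,\qquad S_k\subseteq U,\qquad J_i\subseteq S_i\subseteq U\quad(i\in\mathcal P_k)$$
*with the following properties, where $A=\sum_{i\in\mathcal P_k}J_i$.*

- (a) *$S_k$, $S_i$ and $J_i$ have profiles $s_k$, $s_i$ and $j_i$.*
- (b) *$\dim U/T\ge\bar u_k(\nu_k)-\bar\tau_k(\nu_k)$ and $\dim(S_i+T)/T\le\bar c_{ik}(0)$.*
- (c) *$S_k+T=U$.*
- (d) *The profile $j_k'$ of $J_k:=S_k\cap(A+T)$ satisfies $\bar j_k'(t)\ge\bar j_k(t)$ for all $t$.*
- (e) *If $k\in\mathcal E$, then $S_k+A+U_{\le\nu_k}=U$.*

*Proof:* See Appendix A.

*1) Joining the configurations.* Apply the lemma to all users, parents before children. After treating user $k$, replace $j_k$ by $j_k'$ in the constraints of its children. These constraints remain valid, since $j_k'\le s_k$ and $\Phi$ can only increase. Only finitely many integer profiles can occur, so one threshold on $q$ serves throughout.

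For each arc $i\to k$, the pair $J_i\subseteq S_i$ now has one copy in the configuration of $i$ and another in that of $k$. The copies have equal profiles, and they must be made to coincide.

Call an automorphism of $\Omega$ *triangular* if it preserves every $\Omega_{\le t}$. Any two pairs $J\subseteq S$ with equal profiles are related by a triangular automorphism. To see this, for each $\ell$ choose vectors successively from $J_{\le\ell}$, $S_{\le\ell}$ and $\Omega_{\le\ell}$ whose layer-$\ell$ components form nested bases of the layer-$\ell$ projections of these three spaces. Taken over all $\ell$, the chosen vectors form nested bases of $J,S,\Omega$. Map the basis obtained for one pair to the basis obtained for the other.

Applying a triangular automorphism to a whole configuration preserves (a)–(e). Explore each tree of the network from any one user, ignoring directions. Each newly reached user is joined to those already reached by exactly one arc. Transform its configuration so that the two copies on that arc agree. This yields a single pair $J_k\subseteq S_k$ for each transmitter, and spaces $T_k\subseteq U_k$ for each receiver.

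*2) Encoding and decoding.* The message $W_k$ is a coset of $T_k$ in $U_k$. Each parent $i$ transmits some $X_i\in S_i$ and sends $V_{ik}=X_i\bmod T_k$ over its link. Transmitter $k$ draws $X_k$ uniformly from
$$\{x\in S_k:\ x+X_\Sigma\in W_k\}. \tag{7}$$
This set is determined by $W_k$ and the link messages, and it is nonempty by (c). By (a) and (4a), $X_k$ vanishes above layer $p_k$.

The receiver sees $Y=X_k+X_\Sigma\in U_k$ modulo $(U_k)_{\le\nu_k}\subseteq T_k$. It therefore recovers $W_k$ without error.

For the binary channel, take $q=2^{N/B}$ with $N$ a large multiple of $B$. Then $N$ uses of layer $\ell$ form the additive group $\mathbb F_q^{Bw(\ell)}$. By (b), the rates are at least $R_k$ and the link constraints are met.

*3) Secrecy.* Fix all messages. The claim, proved by induction from parents to children, is that $X_k$ is uniform on a coset of $J_k$.

By (P) and the induction hypothesis, $X_\Sigma$ is uniform on a coset of $A$. Each set (7) is a coset of $S_k\cap T_k$. Hence $(X_k,X_\Sigma)$ is uniform on a coset of
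$$\{(x,a)\in S_k\times A:\ x+a\in T_k\}.$$
The first projection of this space is $J_k$, which proves the claim.

It also follows that $Y$ is uniform on a coset of $T_k\cap(S_k+A)$ contained in $W_k$. For $k\in\mathcal E$, the modular law and (e) give
$$\big(T_k\cap(S_k+A)\big)+(U_k)_{\le\nu_k}=T_k.$$
The observation of receiver $k$ is thus uniform on the image of $W_k$ in $U_k/(U_k)_{\le\nu_k}$, whatever the other messages are. Hence $I(W_{-k};\mathbf y_k|W_k)=0$, which implies perfect secrecy. This completes the proof of Theorem 1. ∎

*Remarks:*

- The single rule (7) performs cancellation, jamming and the forwarding of randomness. Property (d) measures how much randomness is passed on to the next tier.
- Coding separately on each layer is optimal for the stars in [7], but not for all trees. Take $1\to2\to3$ with two layers of width one, $p=(2,2,1)$, $\nu=(1,0,0)$, no cooperation and $\mathcal E=\emptyset$. Each layer alone supports sum rate 1. If user 1 takes the upper layer, user 3 takes the lower layer, and user 2 repeats one bit on both, all three users obtain rate 1.

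## IV. Approximate Secrecy Capacity Region of Gaussian Z Networks

Since the bipartite graph is a forest, there are nonzero reals $a_i,b_k$ with $h_{ik}=a_i/b_k$. With $\tilde x_i=a_ix_i$ and $\tilde y_k=b_ky_k$, the channel becomes
$$\tilde y_k=\sum_{i\in\mathcal P_k^+}\tilde x_i+b_kz_k. \tag{8}$$
Put $\hat p_i=\lceil\log|a_i|\rceil$ and $\hat\nu_k=\lceil\log|b_k|\rceil$. Let $\mathcal R$ be the region (4) for these integers, with the same link capacities and the same $\mathcal E$. The corresponding $n_{ik}=(\hat p_i-\hat\nu_k)^+$ differs from $(\log|h_{ik}|)^+$ by less than one.

**Theorem 2.** *Let $\Gamma=K(4\log\Delta+10)$. For every Gaussian Z network, all gains, all link capacities and every set $\mathcal E$,*
$$[\mathcal R-\Gamma]^+\subseteq\mathcal C_G^{\rm strong}\subseteq\mathcal C_G^{\rm weak},\qquad[\mathcal C_G^{\rm weak}-\Gamma]^+\subseteq\mathcal R.$$

*Proof:* See Appendix C.

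Each direction of the proof converts a code for one model into a code for the other, with bounded loss of rate and bounded leakage per channel use. The next lemma removes that leakage.

**Lemma 2.** *Consider a Z network that is either Gaussian or deterministic over arbitrary abelian groups. Suppose encoders of block length $N$ satisfy*
$$I(W_k;\mathbf y_k)\ge N\rho_k\ \ \text{for all }k,\qquad I(W_{-k};\mathbf y_k|W_k)\le N\lambda\ \ \text{for }k\in\mathcal E,$$
*where $\lambda\ge0$. In the Gaussian case, suppose also that every codeword meets the power constraint. Then the rates $(\rho_k-\lambda)^+$ lie in the strong secrecy capacity region.*

*Proof:* See Appendix B.

**Corollary 1.** *In a Gaussian Z network, let $h_{ik}^2=\mathrm{SNR}^{\alpha_{ik}}$ and $C_{ik}=\mu_{ik}\cdot0.5\log\mathrm{SNR}$, with $\alpha_{ik},\mu_{ik}\ge0$. Under strong or weak secrecy, the secure GDOF region is $\mathcal R$ evaluated with $\alpha_{ik},\mu_{ik}$ in place of $n_{ik},C_{ik}$.*

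*Proof:* The definition of $\mathcal R$ makes sense for real widths. Take $|a_i|$ and $|b_k|$ to be fixed powers of SNR. For large SNR, the order of the thresholds is fixed, and the widths divided by $0.5\log\mathrm{SNR}$ tend to positive limits. System (4) is homogeneous, and its region increases with $w$ and $C$. The normalized regions therefore converge, and Theorem 2 gives the claim. ∎

*Remark:* The absence of cycles cannot simply be dropped. Consider two users that interfere with each other and do not cooperate. If all four gains are equal, the receivers are statistically identical and both secure rates are zero. Almost every small perturbation of the gains gives a secure sum of $2/3$ degrees of freedom [11]. Rounded link strengths therefore do not determine that region to within a constant.

## V. Examples and Discussion

This section concerns the deterministic model, with $n_{ik}=\hat p_i-\hat\nu_k$. Theorem 2 transfers the capacity regions to the corresponding Gaussian networks up to a constant gap.

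### A. When secrecy is free

**Corollary 2.** *Suppose every user of a deterministic Z network satisfies*
$$n_{kk}\ge\max_{i\to k}n_{ik}+\max_{k\to l}n_{kl},$$
*where an empty maximum is zero. Then, for all link capacities, the secrecy capacity region equals the capacity region without secrecy.*

*Proof:* Let $m_k$ be the largest of $\nu_k$ and the $p_i$, $i\in\mathcal P_k$. The hypothesis gives $m_k\le p_k$, and $m_k\le\nu_l$ for every child $l$. Start from a solution of (4) with $\mathcal E=\emptyset$, and change it as follows.

- Set $j_k'=0$.
- Set $s_k'=u_k'=w$ on layers $\ell\le m_k$, and $s_k'=u_k'=s_k$ above.
- Set $\tau_k'=w$ on layers $\ell\le\nu_k$, $\tau_k'=\tau_k$ on $(\nu_k,m_k]$, and $\tau_k'=0$ above.
- Keep $c_{ik}$, and set $e_{ik}'=s_i'-c_{ik}$.

A parent's profile is unchanged above $\nu_k$ and vanishes above $m_k$. Hence (4a) and (4b) hold. Also $\beta_k'(r)=\bar\tau_k'(r)$, so (4c)–(4e) hold for every $\mathcal E$. Finally, the old (4c) at $r=m_k$ gives
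$$\bar u_k'(\nu_k)-\bar\tau_k'(\nu_k)=\bar s_k(m_k)+(w-\tau_k)(\nu_k,m_k]\ge\bar u_k(\nu_k)-\bar\tau_k(\nu_k).\qquad∎$$

The hypothesis is the condition used in [12] without cooperation. For the symmetric two-user Z-IC, it is the weak/moderate regime of [1].

### B. The symmetric chain

Consider $1\to2\to\dots\to K$ with direct strengths $m$, cross strengths $n$, link capacities $C$, and secrecy at all receivers. For $K=2$, [1] shows three facts: secrecy is free when $n\le m$; the interfering user has rate zero when $n\ge2m$; and the link never needs to carry random bits. None of them extends to longer chains.

**Corollary 3.** *Let $K\ge3$.*

1. *If $n\le m$ and $C<2n-m$, secrecy strictly reduces the capacity region.*
2. *If $n\ge2m$, the secrecy capacity region is*
$$R_1=0,\qquad0\le R_k\le\min\{m,C\}\ \ (1<k<K),\qquad0\le R_K\le m.$$
3. *If $n\ge2m$ and all link messages are functions of $W$ alone, then $R_k=0$ for every $k<K$.*

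*Proof:* Take $t=L$ in (4d), and $t=r'=r$ in (4e). Together with (4f), this gives
$$R_k\le\bar s_k(\nu_k)-\bar j_k(\nu_k)+C\cdot1_{\{k>1\}}, \tag{9}$$
$$\bar u_k(r)\le\bar s_k(r)+\bar j_{k-1}(r)\qquad(k>1,\ r\ge\nu_k). \tag{10}$$

*Part 1.* Without secrecy, $R_1=R_3=m$ is achieved by silencing the other users. With secrecy, suppose $R_1=m$. Here $\nu_1\le\nu_2\le\nu_3<p_1\le p_3$.

By (9), $s_1=w$ on $(\nu_1,p_1]$ and $\bar j_1(\nu_1)=0$. Then (10) forces $s_2=u_2\ge s_1$ above $\nu_2$. In particular, $s_2=w$ on $(\nu_3,p_1]$, which has total width $2n-m$. By (4b), $\tau_3(\nu_3,p_3]\ge2n-m-C$. Condition (4c) at $r=p_3$ and (4f) now give
$$R_3\le m-(2n-m-C)<m.$$

*Part 2.* Here $p_{k+1}\le\nu_k$. Applying (10) to user $k+1$ at $r=\nu_k$ gives $\bar s_k(\nu_k)\le\bar j_k(\nu_k)$ for $k<K$. The converse follows from (9) and $R_k\le m$.

For achievability, let $1<k<K$. Transmitter $k-1$ places random bits, at rate $\min\{m,C\}$, on the layers $(\nu_k,p_k]$, which its own receiver cannot hear. It also sends these bits over its link. Transmitter $k$ sends its data XORed with them on the same layers. The random bits cancel at receiver $k$ and act as a one-time pad at receiver $k+1$. User $K$ sends its data uncoded.

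*Part 3.* Under the stated restriction, $X_{k-1}$ is independent of $(W_k,X_k)$ given $W_{-k}$; take $X_0=0$. Hence
$$I(W_k;\mathbf y_k)\le I(W_k;X_k^{>\nu_k}|W_{-k})\le I(W_{-(k+1)};X_k^{>\nu_k}).$$
Receiver $k+1$ sees $X_k^{>\nu_k}$ without interference, so the right side is $o(N)$. ∎

## VI. Conclusions

For cycle-free networks with one-way cooperation along the interfering links, one linear program gives the deterministic secrecy capacity region exactly and the Gaussian region to within a constant gap. In such networks a link has a role beyond canceling interference: it passes randomness from one tier to the next.

The results do not cover cycles, links directed against the interference, or colluding receivers. The Gaussian gap grows with $K$, and whether this growth is necessary is left open.

## Appendix

### A. Proof of Lemma 1

Drop the index $k$ from $s_k,j_k,u_k,\tau_k,\beta_k,\Phi_k,\nu_k$. Build a directed acyclic graph from the following families of vertices. A vertex on layer $\ell$ receives an edge from every vertex of the indicated families on layers at most $\ell$.

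| Family | Vertices on layer $\ell$ | Receives edges from |
|---|---|---|
| $\mathsf U$ | $u(\ell)$ | none |
| $\mathsf S$ | $s(\ell)$ | $\mathsf U$ |
| $\mathsf T$ | $\tau(\ell)$ | $\mathsf U$ |
| $\mathsf C_i$ | $c_{ik}(\ell)$ | $\mathsf U$ |
| $\mathsf E_i$ | $e_{ik}(\ell)$ | $\mathsf T$ |
| $\mathsf J_i$ | $j_i(\ell)$ | $\mathsf C_i\cup\mathsf E_i$ |

The vertices of $\mathsf U$ on layer $\ell$ carry distinct coordinate vectors of layer $\ell$ of $\Omega$. Every other vertex carries a linear combination of the vectors at its in-neighbors, with a separate indeterminate coefficient on each edge.

Let $U,S_k,S_i,J_i$ be the spans of $\mathsf U,\mathsf S,\mathsf C_i\cup\mathsf E_i,\mathsf J_i$, respectively. Let $T$ be the span of $\mathsf T$ plus $U_{\le\nu}$. The required inclusions and (b) hold for all values of the coefficients.

Suppose there are $m$ vertex-disjoint paths from $\mathsf U$ to a vertex set $\mathsf Z$. Consider the $m\times m$ minor indexed by their final vertices and their initial coordinates. It is a nonzero polynomial, because it equals $\pm1$ when the path edges have coefficient 1 and all other edges have coefficient 0.

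Only finitely many such minors are needed below, and their degrees do not depend on $q$. For large $q$, one choice of coefficients makes all of them nonzero. It therefore suffices to exhibit disjoint paths.

*Property (a).* Recall that $s\le u$, $e_{ik}\le\tau$ and $j_i\le c_{ik}+e_{ik}\le u$. For each of the families $\mathsf S$, $\mathsf C_i\cup\mathsf E_i$ and $\mathsf J_i$, all its layer-$\ell$ vertices can therefore be reached by disjoint paths within layer $\ell$. Their vectors vanish above layer $\ell$ and have independent layer-$\ell$ components. This gives the stated profiles.

*The form of a cut.* By Menger's theorem, the largest number of disjoint paths from $\mathsf U$ to $\mathsf Z$ equals the smallest size of a vertex set meeting all such paths. Let $\mathsf Q$ be any such set. Call a vertex *reached* if some path from $\mathsf U$ to it avoids $\mathsf Q$. No vertex of $\mathsf Z$ is reached. Define the following thresholds, each as large as possible in $\{0,\dots,L\}$:

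- $r$, such that $\mathsf Q$ contains all of $\mathsf U$ on layers at most $r$;
- $r'\ge r$, such that $\mathsf Q$ contains all of $\mathsf T$ on $(r,r']$;
- $t_i\ge r$, such that $\mathsf Q$ contains all of $\mathsf C_i$ on $(r,t_i]$ and all of $\mathsf E_i$ on $(r',t_i]$.

If $r<L$, a vertex of $\mathsf U$ on layer $r+1$ is reached. Hence each vertex of $\mathsf S,\mathsf T,\mathsf C_i$ above $r$ is reached or lies in $\mathsf Q$. By maximality of $r'$, the same holds for $\mathsf E_i$ above $r'$. By maximality of $t_i$, it holds for $\mathsf J_i$ above $t_i$.

Consequently, if $\mathsf Z$ contains every $\mathsf J_i$, then $\mathsf Q$ contains at least
$$\sum_i\big(\bar j_i(t_i)+c_{ik}(r,t_i]+e_{ik}(r',t_i]\big)\ge\Phi(r,r')$$
vertices of the families $\mathsf C_i,\mathsf E_i,\mathsf J_i$. If $\mathsf Z\supseteq\mathsf T$, then $r'=L$. Put $d=\dim U$.

*Property (c).* For $\mathsf Z=\mathsf S\cup\mathsf T$, (4c) gives
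$$|\mathsf Q|\ge d-\bar u(r)+\bar s(r)+\bar\tau(r)=d+\beta(r)\ge d.$$

*Property (e).* Let $\mathsf Z$ consist of $\mathsf S$, all the $\mathsf J_i$, and the vertices of $\mathsf U$ on layers at most $\nu$. Then $r\ge\nu$, and (4e) gives
$$|\mathsf Q|\ge d-\bar u(r)+\bar s(r)+\tau(r,r']+\Phi(r,r')=d+\beta(r)+\Phi(r,r')-\bar\tau(r')\ge d.$$

*Property (d).* Fix $t$. Let $\mathsf Z$ consist of $\mathsf T$, all the $\mathsf J_i$, and the vertices of $\mathsf S$ on layers at most $t$. By (4d) and $0\le j\le s$,
$$\begin{aligned}|\mathsf Q|&\ge d-\bar u(r)+s(r,t]+\bar\tau(r)+\Phi(r,L)\\&\ge d+\bar j(r)-\bar s(\max\{r,t\})\\&\ge d+\bar j(t)-\bar s(t).\end{aligned}$$
So $A+T+(S_k)_{\le t}$ has codimension at most $\bar s(t)-\bar j(t)$ in $U$. Its intersection with $S_k$ is $J_k+(S_k)_{\le t}$, which therefore has at most that codimension in $S_k$. Since $\dim S_k/(S_k)_{\le t}=\bar s(t)$,
$$\bar j_k'(t)=\dim\big(J_k+(S_k)_{\le t}\big)/(S_k)_{\le t}\ge\bar j(t).\qquad∎$$

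### B. Proof of Lemma 2

Use the given encoders $M$ times with fresh private randomness. This gives a memoryless channel whose input letters are the old messages $W_i$.

Fix $\epsilon>0$. Each user with $\rho_i>\lambda+2\epsilon$ draws an i.i.d. uniform codebook $\mathcal B_i$. It has $2^{MN(\rho_i-\lambda-2\epsilon)}$ bins, each with $2^{MN(\lambda+\epsilon)}$ words, up to rounding. The new message $\widetilde W_i$ selects a bin, and a uniformly random word of that bin is sent. The remaining users send i.i.d. uniform letters.

Averaged over the codebooks, the other users' letters are i.i.d. The channel coding theorem therefore gives vanishing average error probability.

Let $\mathcal B$ denote all the codebooks. For $k\in\mathcal E$, the chain rule gives
$$I(\widetilde W_{-k};\mathbf y_k^M|\mathcal B)\le\sum_{i\ne k}I(\widetilde W_i;\mathbf y_k^M,\widetilde W_{-i}|\mathcal B)\le\sum_{i\ne k}I(\widetilde W_i;\mathbf y_k^M,W_{-i}^M|\mathcal B_i).$$
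The last step holds because the other users' messages and codebooks affect the output only through $W_{-i}^M$.

Each summand is the leakage of a random wiretap code over the memoryless channel $W_i\to(\mathbf y_k,W_{-i})$. The mutual information of this channel is $I(W_i;\mathbf y_k|W_{-i})\le N\lambda$. By the standard soft-covering bound [19], [20], the summand is at most
$$\mathbb E\log\big(1+2^{\,\imath-MN(\lambda+\epsilon)}\big),$$
where $\imath$ is a sum of $M$ i.i.d. information densities of that channel. Each density is bounded above by the logarithm of the input alphabet size. The Chernoff bound therefore shows that the expectation tends to zero.

Some realization of the codebooks thus makes all errors and leakages vanish together. The link and power constraints are inherited from the given encoders. Let $\epsilon\to0$. ∎

### C. Proof of Theorem 2

Two consequences of the Gaussian maximum entropy bound are used.

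**(E1)** If the entries of a random $N$-vector $\mathbf v$ have average variance at most $\sigma^2$, with $\sigma\ge1$, then $H(\lfloor\mathbf v\rfloor)\le N(\log\sigma+3)$. Indeed, adding an independent uniform dither to $\lfloor\mathbf v\rfloor$ gives the bound $\frac N2\log\big(2\pi e((\sigma+\frac12)^2+\frac1{12})\big)$.

**(E2)** If $\mathbf f$ lies in a cube of side $2\Delta|b_k|$, and $(\mathbf f,Q)$ is independent of $\mathbf z_k$, then
$$I(\mathbf f,Q;\mathbf f+b_k\mathbf z_k)\le\tfrac N2\log(1+\Delta^2)\le N(\log\Delta+1).$$

#### 1) Inner bound

Take the code of Section III-B for a rational solution of (4), over a large prime field $\mathbb F_q$. Put $N=\lceil B\log q\rceil$, so that the link constraints hold.

Let $\gamma=\lceil\log(9\Delta)\rceil<\log\Delta+5$. On layer $\ell$, keep only the first $m_\ell=B(w(\ell)-\gamma)^+$ coordinates of $X_i$, and call them $v_{i,\ell}$.

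*Lattices.* For a matrix $\mathbf G_\ell\in\mathbb F_q^{N\times m_\ell}$, let $\phi_\ell(v)$ be the representative of $\mathbf G_\ell v/q$ modulo $\mathbb Z^N$ in $[-\frac12,\frac12)^N$. If $m_\ell=0$, then $\phi_\ell=0$. Otherwise put $\delta_\ell=3\Delta2^{-w(\ell)}<1/3$, and take $q\ge1/\delta_\ell$.

For uniformly random $\mathbf G_\ell$ and fixed $v\ne0$, the event $\|\phi_\ell(v)\|_\infty<\delta_\ell$ has probability at most $(3\delta_\ell)^N$. Moreover,
$$(q^{m_\ell}-1)(3\delta_\ell)^N<(9\Delta2^{-\gamma})^N\le1.$$
So some $\mathbf G_\ell$ avoids all these events. For this matrix, $\Lambda_\ell=\phi_\ell(\mathbb F_q^{m_\ell})+\mathbb Z^N$ is a lattice with minimum sup-norm distance at least $\delta_\ell$. Also, $\phi_\ell$ is an injective homomorphism modulo $\mathbb Z^N$.

*Transmission.* Transmitter $i$ sends
$$\tilde{\mathbf x}_i=\sum_{\ell\le p_i}2^{\theta_\ell-1}\phi_\ell(v_{i,\ell}).$$
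Each entry has magnitude less than $2^{\hat p_i-1}<|a_i|$, so every codeword meets the power constraint. Receiver $k$ obtains
$$\tilde{\mathbf y}_k=\sum_\ell2^{\theta_\ell-1}\Sigma_\ell+b_k\mathbf z_k,\qquad\Sigma_\ell=\sum_{i\in\mathcal P_k^+}\phi_\ell(v_{i,\ell})\in\Lambda_\ell.$$

*Reliability.* Reveal to the receiver the integer vector nearest to $\mathbf z_k$. By (E1), this costs at most $3N$ bits. For $\ell>\nu_k$, the remaining noise together with the layers below $\ell$ has sup norm less than
$$(\Delta+1)2^{\theta_{\ell-1}-1}\le\tfrac12\,2^{\theta_\ell-1}\delta_\ell.$$
The receiver can therefore recover each $\Sigma_\ell$ with $\ell>\nu_k$, working from the top down. These give all but at most $BL\gamma$ symbols of the finite-field output, and that output determines $W_k$. Hence
$$I(W_k;\mathbf y_k)\ge(N-1)R_k-N(L\gamma+3).$$

*Leakage.* Given the finite-field output, each entry of $\Sigma_\ell$ with $\ell>\nu_k$ is known modulo 1. It lies in $[-\Delta/2,\Delta/2)$, so it has at most $\Delta$ possible values. The layers $\ell\le\nu_k$ contribute a vector with entries of magnitude less than $\Delta|b_k|$, to which (E2) applies. For $k\in\mathcal E$, the finite-field output leaks nothing, and so
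$$I(W_{-k};\mathbf y_k|W_k)\le N\big((L+1)\log\Delta+1\big).$$

Apply Lemma 2 and let $q\to\infty$. Each user loses at most
$$L\gamma+(L+1)\log\Delta+4\le\Gamma.$$
Taking the closure gives $[\mathcal R-\Gamma]^+\subseteq\mathcal C_G^{\rm strong}$.

#### 2) Outer bound

Take a sequence of reliable, weakly secure Gaussian codes with rates $R$. Expand each input entrywise as
$$\tilde{\mathbf x}_i=2^{\hat p_i}\mathbf o_i+\sum_{\ell\le p_i}2^{\theta_{\ell-1}}\mathbf d_{i,\ell}+\mathbf r_i.$$
Here $\mathbf o_i$ is an integer vector, $\mathbf d_{i,\ell}\in\{0,\dots,2^{w(\ell)}-1\}^N$, and $\mathbf r_i\in[0,2^{\theta_0})^N$. Put $\mathbf d_{i,\ell}=0$ for $\ell>p_i$.

Send the digits $\mathbf d_{i,\ell}$ over the deterministic network whose layer $\ell$ is the cyclic group of order $2^{w(\ell)}$. Keep the same link messages. Receiver $k$ obtains $D=(D_\ell)_{\ell>\nu_k}$, where
$$\sum_{i\in\mathcal P_k^+}\mathbf d_{i,\ell}=D_\ell+2^{w(\ell)}\kappa_\ell,\qquad\kappa_\ell\in\{0,\dots,\Delta-1\}^N.$$
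The Gaussian output is
$$\tilde{\mathbf y}_k=\sum_{\ell>\nu_k}\big(2^{\theta_{\ell-1}}D_\ell+2^{\theta_\ell}\kappa_\ell\big)+\sum_{i\in\mathcal P_k^+}2^{\hat p_i}\mathbf o_i+\zeta,\qquad\zeta=\mathbf f+b_k\mathbf z_k, \tag{11}$$
where $\mathbf f\in[0,\Delta2^{\hat\nu_k})^N$ collects the lower digits and the remainders.

Let $O$ be the collection of the $\kappa_\ell$ and $\mathbf o_i$ in (11). The power constraint and (E1) give $H(O)\le N(L\log\Delta+3\Delta)$. Put
$$g=(L+1)\log\Delta+3\Delta+3.$$

*Reliability.* The triple $(D,O,\zeta)$ determines $\mathbf y_k$. Since $2^{\hat\nu_k}<2|b_k|$, (E2) applies to $\zeta$. Hence
$$I(W_k;D)\ge I(W_k;\mathbf y_k)-H(O)-N(\log\Delta+1)\ge N(R_k-g)-o(N).$$

*Leakage.* By (11), the triple $(\mathbf y_k,O,\lfloor\zeta/2^{\hat\nu_k}\rfloor)$ determines the integer vector $\sum_{\ell>\nu_k}2^{\theta_{\ell-1}-\hat\nu_k}D_\ell$, and hence determines $D$. The entries of $\zeta/2^{\hat\nu_k}$ have variance at most $\Delta^2/4+1\le\Delta^2$. By (E1) and (3), for $k\in\mathcal E$,
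$$I(W_{-k};D|W_k)\le o(N)+H(O)+N(\log\Delta+3)\le Ng+o(N).$$

By Lemma 2, the rates $(R_k-2g)^+$ lie in the secrecy capacity region of the network over cyclic groups. By the last assertion of Theorem 1, they lie in $\mathcal R$. Finally,
$$2g\le4K\log\Delta+6K+6\le\Gamma,$$
and $\mathcal R$ is closed under decreasing rates. Thus $[\mathcal C_G^{\rm weak}-\Gamma]^+\subseteq\mathcal R$. ∎
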